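# The approximation threshold of multivariate robust stochastic dominance with known mean and symmetric support

Claude

*Autonomous unpublished manuscript*

**Abstract** We study multivariate robust second-order stochastic dominance constraints whose benchmark is affine, and whose outcome is concave, in the random data. Suppose that the ambiguity set prescribes the mean and a compact convex support symmetric about it. We give a safe convex approximation with one additional variable and tightness factor 2: dominance over the given support implies the approximating constraint over half of that support. The factor is independent of all dimensions. It holds for the class of all nondecreasing concave utilities, and for every monotone min-biaffine family containing the weighted sums and weighted minima of two criteria. For affine outcomes and polyhedral supports, the approximation is a linear system of polynomial size. We prove that every smaller constant factor is NP-hard for the augmented Chebyshev scalarization and all larger classes, and that without symmetry every constant factor is NP-hard. For linear scalarization of affine outcomes, we also derive an exact semidefinite reformulation under a known mean, a covariance upper bound and an ellipsoidal support centered at the mean.

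**Keywords** Multivariate stochastic order · Robust preference · Moment ambiguity · Safe approximation · Hardness of approximation

**Mathematics Subject Classification** 90C15 · 90C17 · 90C60 · 60E15

## 1 Introduction

Optimization under stochastic dominance constraints began with Dentcheva and Ruszczyński [1]. Random vectors were later compared through linear scalarizations [2,3], multivariate utilities [4] and min-biaffine scalarizations [5]. Scalarized comparisons do not determine the multivariate order, even for radial distributions [6]. Tractable relaxations for a given distribution are studied in [7].

Robust dominance, introduced in [8], requires the comparison to hold under every distribution in an ambiguity set. For scalar outcomes, moment sets were discretized in [9], and lower and upper approximations for Wasserstein balls were developed in [10,11]. Chen, Mei and Liu [12] combined robustness with min-biaffine scalarization. They obtained optimality conditions and a qualitatively convergent discretization, and asked how such problems can be solved efficiently.

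The difficulty is that the constraint quantifies over utilities, weights and distributions at once, and grids for these objects grow exponentially with the dimensions. We know of no earlier polynomial-time approximation of the multivariate robust constraint with a dimension-free guarantee, and of no inapproximability result for it.

We address this question for affine benchmarks. As in robust optimization [13], we measure an approximation by the factor by which the uncertainty has to be rescaled. There are three main results.

First, for a known mean, a symmetric support and concave outcomes, dominance is equivalent, up to a factor 2, to a statewise inequality: the outcome must exceed a shrinkage of the benchmark toward its mean (Theorem 3.1). The factor is $\sqrt2$ for ellipsoids, and 4 when the mean ranges over a symmetric convex set.

Second, unless P = NP, no polynomial-time method improves the factor 2 over all symmetric polytopes, and none achieves a constant factor over all polytopes (Theorems 4.1 and 4.2). This holds for every class between the augmented Chebyshev scalarization and all nondecreasing concave utilities.

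Third, for linear scalarization of affine outcomes under convex moment conditions with a Slater point, pairs of criteria suffice, and only the support and the set of means matter (Theorem 5.1). For a known mean and a centered ellipsoid, this gives an exact semidefinite reformulation.

Several tools are borrowed. The rotation in Section 3 is the device behind the rank-one decompositions of Sturm and Zhang [14]. Passing from pointwise multipliers to a single multiplier is, for norms, a hyperreflexivity estimate of the kind known in operator theory [15,16]. Section 4 uses the elementary direction of Strassen's coupling theorem [17], the hardness of independent sets [18] and the sunflower lemma [19].

Section 2 fixes the model. Sections 3 and 4 prove the upper and lower bounds, Section 5 treats further moment information, and Section 6 concludes.

## 2 Preliminaries

Vector inequalities are componentwise. We write $|\cdot|_p$ for the $\ell_p$ norm, $x^\pm$ for positive and negative parts, $\mathbf 1_S$ for the indicator vector of $S$, and $\sigma_D$ for the support function of a set $D$.

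Let $\Xi\subset\mathbb R^l$ be compact and convex with $0$ in its interior. The origin is the nominal mean. Let $\mathcal Q$ be a nonempty set of distributions on $\Xi$, and let $M$ be the set of their means. We denote by $t\mathcal Q$ the set of distributions of $t\xi$ with $\xi\sim P\in\mathcal Q$.

**Assumption 2.1** The benchmark $Y:\Xi\to\mathbb R^m$ is affine. The components of the outcome $X:\Xi\to\mathbb R^m$ are continuous and concave.

This assumption is in force throughout. After subtracting $Y(0)$ from both vectors, we have $Y(\xi)=B\xi$.

For a class $\mathcal V$ of nondecreasing concave functions $\mathbb R^m\to\mathbb R$, we write $X\succeq_{\mathcal V}^{\mathcal Q}Y$ if
$$\mathbb E_P[u(X)]\ge \mathbb E_P[u(Y)],\qquad\forall u\in\mathcal V,\ \forall P\in\mathcal Q.$$
The relation of [12] arises when $\mathcal V$ consists of all nondecreasing concave functions of the members of a monotone min-biaffine family. We allow the parameter of the family to have any dimension.

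The linear scalarizations $c^Tx$, $c\ge0$, generate the class $\mathcal V_{\rm lin}$. The augmented Chebyshev scalarizations
$$d^Tx+\min_{1\le i\le m}(c_ix_i+b_i),\qquad c,d\ge0,\ b\in\mathbb R^m,$$
generate $\mathcal V_{\rm ch}$. The class of all nondecreasing concave functions is $\mathcal V_{\rm all}$. All three classes are invariant under translations.

**Definition 2.1** A class is *admissible* if dominance for it implies dominance for the functions
$$\min\{cx_i+c'x_j,\eta\},\qquad \min\{cx_i,c'x_j\},$$
where $c,c'\ge0$, $\eta\in\mathbb R$ and $1\le i,j\le m$.

The class $\mathcal V_{\rm ch}$ is admissible, because outcomes are bounded and a large $b_k$ removes the index $k$ from the minimum. So are $\mathcal V_{\rm all}$ and, for each $T\ge2$, the class generated by all minima of $T$ nondecreasing affine functions.

Our approximation at scale $t\in(0,1]$ is the condition
$$\exists\lambda\in[0,1]:\quad X(\xi)\ge\lambda Y(\xi)+(1-\lambda)Y(\mu),\qquad\forall \xi\in t\Xi,\ \forall\mu\in tM.\tag{$S_t$}$$

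**Lemma 2.1** Condition $(S_t)$ implies $X\succeq^{t\mathcal Q}_{\mathcal V_{\rm all}}Y$.

*Proof* If $P\in t\mathcal Q$ has mean $\mu$, then $\mathbb E_Pu(X)\ge\lambda\mathbb E_Pu(Y)+(1-\lambda)u(Y(\mu))\ge\mathbb E_Pu(Y)$ by Jensen's inequality. □

**Definition 2.2** The set $\mathcal Q$ is *regular* if, for all $\xi\in\Xi$ and $\mu\in M$, it contains distributions $p_n\delta_\xi+(1-p_n)\delta_{\mu_n}$ with $0<p_n<1$ and $\mu_n\to\mu$.

For a compact convex set $M$ with $0\in M\subset\Xi$, let $\mathcal Q(\Xi,M)$ consist of all distributions on $\Xi$ with mean in $M$, and put $\mathcal Q(\Xi)=\mathcal Q(\Xi,\{0\})$. These sets are regular: take $p_n$ small enough and
$$\mu_n=\frac{(1-1/n)\mu-p_n\xi}{1-p_n}.$$
The same choice works if we add a bound $\mathbb E\,\xi\xi^T\preceq\Sigma$ with $\Sigma\succ0$, as in [20].

The set $\{P:\mathbb E_Pf\le0\}$ of [12] is also regular when $f$ is continuous and convex and some $P^*$ has $\mathbb E_{P^*}f<0$. Indeed, $\mu_n=(1-1/n)\mu+\mathbb E_{P^*}[\xi]/n$ satisfies $f(\mu_n)<0$ by Jensen's inequality.

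**Lemma 2.2** Let $\mathcal Q$ be regular and let $x,y:\Xi\to\mathbb R$ be continuous. If $\mathbb E_P\min\{x,\eta\}\ge\mathbb E_P\min\{y,\eta\}$ for all $\eta$ and $P\in\mathcal Q$, then
$$x(\xi)\ge\min\{y(\xi),y(\mu)\},\qquad\forall\xi\in\Xi,\ \forall\mu\in M.$$

*Proof* Take the distribution in Definition 2.2 and $\eta=\min\{y(\xi),y(\mu_n)\}$. Then $\mathbb E_P\min\{y,\eta\}=\eta$, which forces $x(\xi)\ge\eta$. Let $n\to\infty$. □

## 3 A dimension-free convex approximation

We now prove a converse of Lemma 2.1.

**Theorem 3.1** Let $\mathcal V$ be admissible and $\mathcal Q=\mathcal Q(\Xi,M)$. If $X\succeq^{\mathcal Q}_{\mathcal V}Y$, then $(S_{1/\kappa})$ holds in each of the following cases:

(i) $M=\{0\}$, $-\Xi\subset s\Xi$ with $s\ge1$, and $\kappa=(3+s)/2$. In particular, $\kappa=2$ if $\Xi=-\Xi$.

(ii) $M=\{0\}$, $\Xi$ is an ellipsoid centered at $0$, and $\kappa=\sqrt2$.

(iii) $\Xi=-\Xi$, $M=-M$, and $\kappa=4$.

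Call a pair $(\alpha,y)$ of linear forms a *cut* if, for some $i$ and $\rho>0$, we have $y=\rho Y_i$ and $1+\alpha\ge\rho X_i$ on $\Xi$. Let $\|\cdot\|$ be the gauge of $\Xi$, which need not be symmetric.

**Lemma 3.1** Under the dominance hypothesis of Theorem 3.1, take two cuts and put $\alpha=(\alpha_1,\alpha_2)$, $y=(y_1,y_2)$.

(a) If $c\in\mathbb R_+^2$, $\xi\in\Xi$ and $\mu\in M$, then $|c|_1+c^T\alpha(\xi)\ge\min\{c^Ty(\xi),c^Ty(\mu)\}$.

(b) If $c_1\le0\le c_2$, $\zeta\in\mathbb R^l$ and $c^Ty(\zeta)=0$, then $-c^T\alpha(\zeta)\le c_2\|\zeta\|+|c_1|\,\|-\zeta\|$.

*Proof* Part (a) follows from Lemma 2.2 and the first family in Definition 2.1.

For (b), we may assume $\zeta\ne0$. Give the points $\zeta/\|\zeta\|$ and $-\zeta/\|-\zeta\|$ probabilities proportional to $\|\zeta\|$ and $\|-\zeta\|$. This distribution has mean zero, and $|c_1|y_1=c_2y_2$ on its support. The second family in Definition 2.1 therefore gives
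$$\mathbb E\min\{|c_1|(1+\alpha_1),\,c_2(1+\alpha_2)\}\ge0.$$
Bounding the minimum by its second entry at the first point, and by its first entry at the second point, yields (b). □

*Proof of Theorem 3.1* Lemma 2.2 gives $X(0)\ge0$. Each $X_i$ is the infimum of its strict affine majorants, and dividing such a majorant by its value at $0$ produces a cut. It thus suffices to find $\lambda\in[0,1]$ such that
$$\kappa+\alpha(\xi)-y(\mu)\ge\lambda\,y(\xi-\mu)\tag{1}$$
for all cuts, all $\xi\in\Xi$ and all $\mu\in M$.

Each instance of (1) defines a closed subinterval of $[0,1]$. By Lemma 3.1(a), it contains $1$ if $y(\xi-\mu)\le0$, and it contains $0$ if $y(\xi-\mu)\ge0$. By Helly's theorem on the line, we need only show that any two intervals meet.

Suppose that two are disjoint. We can index their data by $k=1,2$ so that
$$m_1:=y_2(\xi_2-\mu_2)>0,\qquad m_2:=-y_1(\xi_1-\mu_1)>0.$$
For $c\in\mathbb R^2$, put $\xi_c=c_1\xi_1+c_2\xi_2$ and $\mu_c=c_1\mu_1+c_2\mu_2$. In the notation of Lemma 3.1, define the quadratic forms
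$$F(c)=c^T\big(y(\mu_c)-\alpha(\xi_c)\big),\qquad D(c)=c^Ty(\xi_c-\mu_c).$$
We have $m_1D(e_1)+m_2D(e_2)=0$. A value of $\lambda$ between the two intervals violates both inequalities. Adding them with weights $m_1,m_2$ gives
$$m_1F(e_1)+m_2F(e_2)>\kappa(m_1+m_2).$$

For $\theta\in[0,\pi/2]$, let
$$c=(\sqrt{m_1}\cos\theta,\sqrt{m_2}\sin\theta),\qquad c'=(-\sqrt{m_1}\sin\theta,\sqrt{m_2}\cos\theta).$$
Since $cc^T+c'c'^T=\operatorname{diag}(m_1,m_2)$, we obtain
$$D(c)+D(c')=0,\qquad F(c)+F(c')>\kappa(m_1+m_2).\tag{2}$$
The value $D(c)$ is negative at $\theta=0$ and positive at $\theta=\pi/2$. Choose $\theta$ with $D(c)=D(c')=0$. Lemma 3.1(a), applied at $(\xi_c,\mu_c)/|c|_1$, gives $F(c)\le|c|_1^2$. By Cauchy–Schwarz, both $|c|_1^2$ and $|c'|_1^2$ are at most $m_1+m_2$.

*Case (i).* Lemma 3.1(b) gives $F(c')\le c_2'(c_2'+s|c_1'|)+|c_1'|(|c_1'|+sc_2')$. Hence
$$F(c)+F(c')\le m_1+m_2+(1+s)\sqrt{m_1m_2}\,\sin2\theta\le\tfrac{3+s}{2}(m_1+m_2).$$

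*Case (ii).* Applying (a) at $\xi_c/\|\xi_c\|$ gives $F(c)\le|c|_1\|\xi_c\|$, which also holds if $\xi_c=0$. Part (b) gives $F(c')\le|c'|_1\|\xi_{c'}\|$. The norm is Euclidean, so
$$\|\xi_c\|^2+\|\xi_{c'}\|^2=m_1\|\xi_1\|^2+m_2\|\xi_2\|^2\le m_1+m_2.$$
Thus $F(c)+F(c')\le\sqrt2(m_1+m_2)$.

*Case (iii).* Part (a) with $\xi=\mu$, together with $M=-M$, gives $|y_k-\alpha_k|\le1$ on $M$. Using (b), we find
$$F(c')=-c'^T\alpha(\xi_{c'}-\mu_{c'})+c'^T(y-\alpha)(\mu_{c'})\le3|c'|_1^2.$$
Thus $F(c)+F(c')\le4(m_1+m_2)$.

Each case contradicts (2). □

Now consider the problem of [12] at scale $t$,
$$\vartheta(t)=\inf\{\phi(z):z\in Z_0,\ G(z,\cdot)\succeq^{t\mathcal Q}_{\mathcal V}Y\}.$$
Here $\phi$ and $Z_0$ are convex, and $G$ is continuous and concave in each argument separately. Let $\vartheta_S(t)$ be the value obtained by replacing dominance with $(S_t)$. The new problem is jointly convex in $(z,\lambda)$. Lemma 2.1 and Theorem 3.1 give nested feasible sets, and hence the following bounds.

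**Corollary 3.1** For admissible $\mathcal V$, in each case of Theorem 3.1,
$$\vartheta(1/\kappa)\le\vartheta_S(1/\kappa)\le\vartheta(1)\le\vartheta_S(1).$$

No Slater condition is needed. If $G(z,\xi)=a(z)+A(z)\xi$ with $a,A$ affine, and $A_i,B_i$ denote rows, then $(S_t)$ reads
$$\sigma_\Xi(\lambda B_i-A_i(z))+(1-\lambda)\sigma_M(B_i)\le a_i(z)/t,\qquad i=1,\dots,m.\tag{3}$$
When $\Xi$ and $M$ are given as affine images of polyhedra in inequality form, linear programming duality turns (3) into a linear system of polynomial size. For ellipsoids, (3) consists of $m$ second-order cone constraints.

## 4 Optimality of the approximation factor

In this section, an instance consists of rational affine maps $X,Y$ and a rational polytope $\Xi$, given as above. A *$\kappa$-test* for $\mathcal V$ is an algorithm that accepts whenever dominance holds over $\mathcal Q(\Xi)$ and rejects whenever it fails over $\mathcal Q(\Xi/\kappa)$. For admissible classes and symmetric polytopes, checking $(S_{1/2})$ is a polynomial-time 2-test.

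**Theorem 4.1** Let $\mathcal V_{\rm ch}\subset\mathcal V\subset\mathcal V_{\rm all}$ and $1\le\kappa<2$. Unless P = NP, there is no polynomial-time $\kappa$-test for $\mathcal V$ on instances with $\Xi=-\Xi$.

**Theorem 4.2** For the same classes and every constant $\kappa\ge1$, there is no polynomial-time $\kappa$-test on general instances, unless P = NP.

### 4.1 A consequence of failed dominance

The main task is to prove dominance for all utilities and all distributions at once. We use instances in which a violation forces the marginal utilities to price the benchmark in almost the same way in every state.

**Lemma 4.1** Let $y,v:\mathbb R^l\to\mathbb R^m$ be linear, with $|v|_\infty\le V$ on $\Xi$. Let $a\in\mathbb R^m_+$ and $V,\eta>0$, and put
$$Y=(14V/\eta)\,y,\qquad X=a+Y/2-v.\tag{4}$$
Suppose that $X\succeq^{\mathcal Q(\Xi)}_{\mathcal V_{\rm all}}Y$ fails. Then there are a finitely supported $P\in\mathcal Q(\Xi)$ and vectors $g(\xi)\ge0$ with $\mathbb E|g|_1=1$ such that
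$$\bar g^Ta<\mathbb E[g^Tv],\qquad \mathbb E|\Psi(\xi,\xi')|+\mathbb E|\Psi(\xi,\xi)|\le\eta.\tag{5}$$
Here $\bar g=\mathbb Eg$, $\Psi(\xi,\xi')=(g(\xi)-\bar g)^Ty(\xi')$, and $\xi,\xi'$ are independent with distribution $P$.

*Proof* Choose $u$ and $P$ with $\mathbb E[u(X)-u(Y)]<0$. By Carathéodory's theorem, we may take $P$ finitely supported. Let $g(\xi)\ge0$ be a supergradient of $u$ at $X(\xi)$. For every coupling $\pi$ of $P$ with itself, concavity gives
$$\mathbb E_\pi\big[g(\xi)^T(X(\xi)-Y(\xi'))\big]<0.\tag{6}$$
In particular $g\not\equiv0$, and we rescale it so that $\mathbb E|g|_1=1$.

Let $\Pi_1=P\otimes P$, let $\Pi_2$ be the distribution of $(\xi,\xi)$, and put $\nu=\operatorname{sign}(\Psi)(\Pi_1+\Pi_2)$. The marginals of $\nu$ have densities $f_1,f_2$ with respect to $P$. These densities and the total mass $f_0$ of $\nu$ are at most 2 in absolute value. The signed measure
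$$\tilde\nu=\nu-(f_1(\xi)+f_2(\xi')-f_0)\Pi_1$$
has zero marginals, and $|\tilde\nu|\le7(\Pi_1+\Pi_2)$. Hence $\pi=(\Pi_1+\Pi_2)/2-\tilde\nu/14$ is a coupling.

Since $\Psi$ has mean zero in each variable,
$$\int\Psi\,d\tilde\nu=\int\Psi\,d\nu=\mathbb E|\Psi(\xi,\xi')|+\mathbb E|\Psi(\xi,\xi)|=:D.$$
Substituting $\pi$ in (6) gives $\bar g^Ta+VD/\eta<\mathbb E[g^Tv]\le V$, which proves (5). □

Both reductions start from the following result of [18]. *For every $\varepsilon>0$ there is $\Delta$ such that, given a graph of maximum degree at most $\Delta$ and an integer $K$, it is NP-hard to distinguish between these cases:*

- *(Yes) There is an independent set $S$ of size $K$.*
- *(No) Every independent set has size at most $\varepsilon K$.*

Fix a rational $\varepsilon\le1/20$. Let $N$ be the number of vertices and $H$ the adjacency matrix. We may assume $K<N$.

By taking a constant, even number of disjoint copies, we may also assume that $K\ge12\Delta/\varepsilon^3$ and that $K$ exceeds any prescribed constant. Let $\chi\in\{\pm1\}^N$ equal $1$ on half of the copies and $-1$ on the others. In the Yes case, we can then choose $S$ with $\chi^T\mathbf 1_S=0$.

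### 4.2 Proof of Theorem 4.1

Write $\xi=(v,w)\in\mathbb R^N\times\mathbb R$, and define the symmetric polytope
$$\Xi=\{(x+d,\ \chi^Tx):\ |x|_1\le1,\ |d|_\infty\le1/K\}.$$
It has $0$ in its interior. We use (4) with $m=N$, $V=2$ and
$$y=w\mathbf 1+\beta Hv,\qquad a=(\tfrac12+8\varepsilon)\mathbf 1,\qquad \beta=\frac{\varepsilon^2}{8},\qquad\eta=\frac{\beta\varepsilon^2}{4N}.$$

**The Yes case.** Let $t=\frac12+9\varepsilon$. The uniform distribution on the points $t(e_j-\mathbf 1_S/K,\chi_j)$, $j\in S$, belongs to $\mathcal Q(t\Xi)$. On its support, $(Hv)_k=0$ for all $k\in S$, so the variables $Y_k$, $k\in S$, coincide. Therefore
$$\mathbb E\min_{k\in S}X_k=\tfrac12+8\varepsilon-t(1-1/K)<0=\mathbb E\min_{k\in S}Y_k.$$
Thus dominance for $\mathcal V_{\rm ch}$ fails over $\mathcal Q(t\Xi)$.

**The No case.** We show that dominance for $\mathcal V_{\rm all}$ holds over $\mathcal Q(\Xi)$. This proves the theorem, since $t\le1/\kappa$ for small $\varepsilon$.

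Suppose otherwise, and take $P,g$ from Lemma 4.1. Fix a representation $(x,d)$ of each atom. Write $g=np$, where $n=|g|_1$ and $p$ is a probability vector. Then
$$\Psi(\xi,\xi')=(n(\xi)-1)w'+\beta(g(\xi)-\bar g)^THv'.$$

*Step 1: $n$ is close to 1.* Since $|Hv|_\infty\le2$, we have $|n(\xi)-1||w'|\le|\Psi(\xi,\xi')|+2\beta(n(\xi)+1)$. By (5), both $\mathbb E|n-1|\cdot\mathbb E|w|$ and $\mathbb E[|n-1||w|]$ are at most $\eta+4\beta\le\varepsilon^2$.

Every coordinate satisfies $x_k\le(1+|w|)/2$, so (5) also gives
$$\tfrac12+8\varepsilon<\tfrac12+\tfrac12\mathbb E[n|w|]+1/K.$$
It follows that $\mathbb E|w|\ge\varepsilon$, and hence $\mathbb E|n-1|\le\varepsilon$. Consequently,
$$\mathbb E[p^Tx]\ge\mathbb E[g^Tv]-1/K-\varepsilon>\tfrac12+\tfrac{13}{2}\varepsilon.\tag{7}$$

*Step 2: the violation involves many vertices.* Call an atom $\xi$ *good* if $|n-1|\le\frac12$ and $\mathbb E_{\xi'}|\Psi(\xi,\xi')|\le\eta/\varepsilon$. By Markov's inequality, the other atoms have total probability at most $3\varepsilon$.

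For each vertex $k$, let $q_k$ be the maximum of $p_k$ over the good atoms. Let $g^k$ and $n_k$ be the values of $g$ and $n$ at a maximizing atom. Define a norm on $\mathbb R^N$ by
$$\mathcal N(x)=\varepsilon|x|_1+\frac4\beta\max_k\big|(g^k-\bar g)^T\big((\chi^Tx)\mathbf 1+\beta Hx\big)\big|.$$
We separate the contribution of $d$ and bound the remaining maximum by a sum. The definition of good atoms then gives
$$\mathbb E\,\mathcal N(x)\le\varepsilon+\frac{4N\eta}{\beta\varepsilon}+\frac{10\Delta}{K}\le3\varepsilon.\tag{8}$$

To control the negative coordinates of $x$, put
$$c(f)=\min_{x\in\mathbb R^N}\{|(f-x)^+|_1+\mathcal N(x)\},\qquad c_j=c(e_j)\in[0,1].$$
The function $c$ is nondecreasing and sublinear, and $c\le\mathcal N$. Since $x_k^+e_k\le x+x^-$, we obtain
$$c_kx_k^+\le\mathcal N(x)+\sum_jc_jx_j^-.\tag{9}$$

Let $\varphi_j=(q_j-c_j/2-\frac12-\varepsilon)^+$ and $J=\{j:\varphi_j>0\}$. Note that $\varphi_j\le(1-c_j)/2$. At a good atom, let $k$ index a largest entry of $p$. All other entries are at most $\frac12$, so (9) gives
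$$\begin{aligned}p^Tx&\le(q_k-c_k/2)x_k^++\tfrac12\sum_{j\ne k}x_j^++\tfrac12\sum_jc_jx_j^-+\tfrac12\mathcal N(x)\\&\le\tfrac12+\varepsilon+\varphi^Tx+\tfrac12\mathcal N(x).\end{aligned}$$
At every atom, the last expression is nonnegative and $p^Tx\le1$. Moreover, $\mathbb Ex=-\mathbb Ed\le\mathbf 1/K$. Taking expectations and using (8) yields
$$\mathbb E[p^Tx]\le\tfrac12+\tfrac{11}{2}\varepsilon+\frac{|J|}{2K}.$$
By (7), $|J|>2\varepsilon K$.

*Step 3: the edges within $J$ give a contradiction.* The vertices missed by a maximal matching in $J$ are independent. Such a matching therefore has more than $\varepsilon K/2$ edges. Orient each of them as $(k,j)$ with $q_k\ge q_j$, and index it by $k$. Since $j\in J$,
$$q_k>\max\{\tfrac12,c_j\}+\varepsilon.$$
Let $x^k$ attain $c(e_j)$, and put $r_k=|(e_j-x^k)^+|_1$ and $h^k=Hx^k$. Then
$$r_k+\mathcal N(x^k)<q_k-\varepsilon,\quad |x^k|_1\le\frac1\varepsilon,\quad |h^k|_1\le\frac\Delta\varepsilon,\quad h_i^k\ge H_{ij}-r_k\ \ \forall i.\tag{10}$$

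Fix $\tau>0$ with
$$\tau\Big(2+\frac\Delta\varepsilon+\frac1{\beta\varepsilon}\Big)<\frac\varepsilon2.\tag{11}$$
The sets $U_k=\{i:g_i^k\ge\tau\text{ or }|h_i^k|\ge\tau\}$ have size at most $(2+\Delta/\varepsilon)/\tau$, which is a constant.

The sunflower lemma [19] states that a sufficiently long list of sets of bounded size contains any prescribed number of members whose pairwise intersections all equal one set $Z$. We apply it to the sets $U_k$, and then apply the pigeonhole principle to the bounded vectors $(n_k,(g^k_i)_{i\in Z})$. If $K$ exceeds a constant depending only on $\varepsilon$ and $\Delta$, we obtain two edges, indexed by $k\ne k'$, with
$$U_k\cap U_{k'}=Z,\qquad|n_k-n_{k'}|\le\tau,\qquad|g_i^k-g_i^{k'}|\le\tau\quad\forall i\in Z.$$
The vertex $k$ is not in $Z$, because
$$g_k^k-g_k^{k'}\ge n_k(\tfrac12+\varepsilon)-(n_k+\tau)(\tfrac12-\varepsilon)\ge\varepsilon-\tau/2>\tau.$$
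For $i\notin Z$, either $g_i^{k'}<\tau$ or $|h_i^k|<\tau$. Using (10) and $H_{kj}=1$, we find
$$\begin{aligned}(g^k-g^{k'})^Th^k&\ge\sum_{i\notin Z}g_i^kh_i^k-\tau(2+\Delta/\varepsilon)\\&\ge n_k(q_k-r_k)-\tau(2+\Delta/\varepsilon)\\&\ge\tfrac12\big(\varepsilon+\mathcal N(x^k)\big)-\tau(2+\Delta/\varepsilon).\end{aligned}$$
On the other hand, the definition of $\mathcal N$ gives
$$\big|(n_k-n_{k'})\chi^Tx^k+\beta(g^k-g^{k'})^Th^k\big|\le\tfrac\beta2\,\mathcal N(x^k).$$
Hence $(g^k-g^{k'})^Th^k\le\frac12\mathcal N(x^k)+\tau/(\beta\varepsilon)$. These two bounds contradict (11). □

### 4.3 Proof of Theorem 4.2

Put $C=5+20/\varepsilon^2$, $R=(C+1)/\varepsilon$ and $\sqrt\eta=\varepsilon^4/(NR)$. Let
$$\Xi=\{(v,w)=(x-d,\ \mathbf 1^Tx-1):\ x\ge0,\ \mathbf 1^Tx\le R,\ 0\le d\le\mathbf 1/K\}.$$
The choice $x=d=\mathbf 1/N$ shows that $0$ is an interior point. Index the criteria by $0,\dots,N$. We use (4) with $V=R$, with $(0,v)$ in place of $v$, and with
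$$y=w\mathbf 1+(0,Hv),\qquad a=(17\varepsilon,C,\dots,C).$$

**The Yes case.** Fix $d=\mathbf 1_S/K$. Take $x=Re_j$ with probability $1/(RK)$ for each $j\in S$, and $x=0$ otherwise. The resulting distribution has mean zero. Scale it by $t=19\varepsilon$. The variables $Y_k$, $k\in S\cup\{0\}$, coincide, and
$$\mathbb E\min_{k\in S\cup\{0\}}X_k\le17\varepsilon+(C+1)/R-t<0.$$
Thus dominance for $\mathcal V_{\rm ch}$ fails over $\mathcal Q(19\varepsilon\,\Xi)$.

**The No case.** Since $\varepsilon$ is arbitrarily small, it again suffices to prove dominance for $\mathcal V_{\rm all}$ over $\mathcal Q(\Xi)$. Suppose that it fails, and apply Lemma 4.1. Write $g=(g_0,h)$, $n=|g|_1$ and $\bar h=\mathbb Eh$. Then
$$\Psi(\xi,\xi')=(n(\xi)-1)w'+(h(\xi)-\bar h)^THv',\qquad\mathbb E|x|_1=1,\qquad\mathbb Ex=\mathbb Ed\le\mathbf 1/K.$$
Let $\Omega=\{|x|_1\ge4\}$. Outside $\Omega$ we have $h^Tx\le4|h|_1$, so (5) gives
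$$\mathbb E[h^Tx;\Omega]>17\varepsilon+20|\bar h|_1/\varepsilon^2.\tag{12}$$
On $\Omega$,
$$\Psi(\xi,\xi)\ge(n-1)(|x|_1-1)-n-|x|_1\ge(n-4)|x|_1/2.\tag{13}$$
The left side of (12) is therefore at most $4\mathbb E[|x|_1;\Omega]+2\eta\le5$. It follows that $|\bar h|_1\le\varepsilon^2/4$ and $\mathbb Ew^-=\mathbb Ew^+\ge3\varepsilon$.

Now call $\xi\in\Omega$ *good* if $n\le5$ and $\mathbb E_{\xi'}|\Psi(\xi,\xi')|\le\sqrt\eta$. By (13) and Markov's inequality, the other atoms contribute at most $10\eta+5R\sqrt\eta\le\varepsilon$ to the left side of (12). For good $\xi$, integrating $\Psi(\xi,\xi')$ over $\{w'<0\}$ gives
$$|n-1|\le\frac{\sqrt\eta+6\Delta/K}{3\varepsilon}\le\frac{\varepsilon^2}4.$$

Let $\Omega_j=\Omega\cap\{x_j\ge\varepsilon|x|_1\}$. Let $J$ be the set of $j$ such that $P(\Omega_j)\ge\varepsilon/(NR)$ and $h_j\ge\varepsilon$ at some good atom.

We split the expectation of $\sum_jh_jx_j$ over the good atoms. Terms with $h_j<\varepsilon$ or $x_j<\varepsilon|x|_1$ contribute at most $6\varepsilon$. The remaining terms with $j\notin J$ contribute at most $5\varepsilon$, and those with $j\in J$ contribute at most $5|J|/K$. By (12), $|J|>\varepsilon K$, so $J$ contains adjacent vertices $k,j$.

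Take a good $\xi$ with $h_k\ge\varepsilon$. For every $\xi'\in\Omega_j$,
$$\Psi(\xi,\xi')\ge|x'|_1\big(\varepsilon^2-|n-1|-|\bar h|_1\big)-5\Delta/K\ge\varepsilon^2.$$
Thus $\sqrt\eta\ge\varepsilon^3/(NR)$, contrary to the choice of $\eta$. □

## 5 Linear scalarization and further moment information

In this section, $X(\xi)=a+A\xi$ and $\mathcal Q$ is any regular ambiguity set.

**Theorem 5.1** The following conditions are equivalent:

(i) $X\succeq^{\mathcal Q}_{\mathcal V_{\rm lin}}Y$;

(ii) the same dominance holds for all weights $c\ge0$ with at most two nonzero entries;

(iii) $c^TX(\xi)\ge\min\{c^TY(\xi),c^TY(\mu)\}$ for all $c\ge0$, $\xi\in\Xi$ and $\mu\in M$;

(iv) for each $c\ge0$, the scalar pair $(c^TX,c^TY)$ satisfies $(S_1)$.

*Proof* Clearly (i) implies (ii). By Lemma 2.2, (ii) gives (iii) for weights with at most two nonzero entries. For fixed $\xi,\mu$, the inequality in (iii) is linear in $c$ on each of the cones
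$$\{c\ge0:\ \pm c^T(Y(\xi)-Y(\mu))\ge0\}.$$
These cones are generated by coordinate vectors and by vectors with two nonzero entries that lie on their common hyperplane. This proves (iii).

Let $\bar y=\sup_{\mu\in M}c^TY(\mu)$. Condition (iii) gives
$$\min_{\xi\in\Xi}\max_{\lambda\in[0,1]}\{c^TX(\xi)-\lambda c^TY(\xi)-(1-\lambda)\bar y\}\ge0.$$
The minimax theorem yields (iv), and Lemma 2.1 then yields (i). □

In particular, adding a positive definite covariance upper bound to $\mathcal Q(\Xi)$ does not enlarge the feasible set, however small the bound is.

**Corollary 5.1** Let $\Xi$ be an ellipsoid centered at $0$ and let $M=\{0\}$. The set of $(a,A)$ with $X\succeq^{\mathcal Q}_{\mathcal V_{\rm lin}}Y$ has an exact semidefinite representation with $O(m^2)$ blocks of order at most $2l+2$.

*Proof* After a linear change of variables, $\Xi$ is the unit ball. By the preceding proof, two families of conditions are necessary and sufficient. The coordinate vectors require
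$$|A_i-\lambda_iB_i|_2\le a_i\quad\text{for some }\lambda_i\in[0,1].\tag{14}$$
For $i<j$ and $c=te_i+(1-t)e_j$ with $t\in[0,1]$, we also need $c^TX\ge0$ on $\Xi\cap\{c^TY=0\}$. Put $b=B^Tc$ and $\alpha=A^Tc$. When $b\ne0$, this condition reads
$$\big|\,|b|_2^2\,\alpha-(\alpha^Tb)b\,\big|_2\le|b|_2^2\,c^Ta.\tag{15}$$
If $b$ vanishes at exactly one $t$, we add $|\alpha|_2\le c^Ta$ there. If it vanishes identically, (14) suffices.

Inequality (15) says that an arrow matrix of order $l+1$, cubic in $t$ and linear in $(a,A)$, is positive semidefinite on $[0,1]$. By [21], a symmetric matrix polynomial of degree at most three has this property exactly when it equals
$$[\,I\ \ tI\,]\big(tW_1+(1-t)W_2\big)[\,I\ \ tI\,]^T$$
for some $W_1,W_2\succeq0$. Matching coefficients gives the representation. □

For regular sets we can also approximate the larger classes, with a factor that depends on the benchmark. Let $\Xi=-\Xi$, and normalize the nonzero rows as $\hat B_i=B_i/\sigma_\Xi(B_i)$. Put
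$$\gamma=\min\Big\{1,\ \inf_{i\ne j,\ t\in\mathbb R}\sigma_\Xi\big(t\hat B_i-(1-t)\hat B_j\big)\Big\}.$$
Then $\gamma>0$ exactly when no two nonzero rows are positively proportional.

**Corollary 5.2** Suppose that $\Xi=-\Xi$, $0\in M$ and $\gamma>0$. Then $X\succeq^{\mathcal Q}_{\mathcal V_{\rm lin}}Y$ implies $(S_{1/\kappa})$ with $\kappa=1+4/\gamma$.

*Proof* Let $\lambda_c$ be the multiplier in Theorem 5.1(iv), and put $\lambda_i=\lambda_{e_i}$. Taking $\mu=0$ gives $\sigma_\Xi((A-\lambda_cB)^Tc)\le c^Ta$. For nonzero rows $i\ne j$ and $c=e_i/\sigma_\Xi(B_i)+e_j/\sigma_\Xi(B_j)$, the triangle inequality yields
$$\gamma|\lambda_i-\lambda_j|\le\sigma_\Xi\big((\lambda_i-\lambda_c)\hat B_i+(\lambda_j-\lambda_c)\hat B_j\big)\le2c^Ta.$$
By Helly's theorem, some $\lambda\in[0,1]$ satisfies $|\lambda-\lambda_i|\,\sigma_\Xi(B_i)\le2a_i/\gamma$ for all $i$. The left side of (3) is at most $a_i$ at $\lambda_i$, and it is Lipschitz in $\lambda$ with modulus $2\sigma_\Xi(B_i)$. At $\lambda$, it is therefore at most $\kappa a_i$. □

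**Remark 5.1** The condition $\gamma>0$ cannot be dropped. On $\Xi=[-1,1]$, the vector $X=(0,\xi)$ dominates $Y=(\xi,\xi)$ over $\mathcal Q(\Xi)$ for $\mathcal V_{\rm lin}$. Yet $\mathbb E\min_iX_i<\mathbb E\min_iY_i$ under every nondegenerate distribution with mean zero. This also shows why Definition 2.1 includes weighted minima.

## 6 Conclusion

For affine data, a known mean and a symmetric polyhedral support, the polynomial-time approximation threshold of multivariate robust second-order dominance is exactly 2, unless P = NP. This holds for every class from the augmented Chebyshev scalarization to all nondecreasing concave utilities, and a linear program attains it. Without symmetry, no constant factor is attainable unless P = NP. For linear scalarization with a known mean and a centered ellipsoidal support, the constraint has an exact semidefinite reformulation of polynomial size.

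These results do not cover nonlinear benchmarks or general nonconvex moment functions. The lower bounds use a number of affine pieces that grows with the instance, so the threshold for a fixed number of pieces remains open. It is also open whether a constant factor independent of $\gamma$ is attainable in the presence of a covariance bound.

## References

1. Dentcheva, D., Ruszczyński, A.: Optimization with stochastic dominance constraints. SIAM J. Optim. 14 (2003)
2. Dentcheva, D., Ruszczyński, A.: Optimization with multivariate stochastic dominance constraints. Math. Program. 117 (2009)
3. Homem-de-Mello, T., Mehrotra, S.: A cutting-surface method for uncertain linear programs with polyhedral stochastic dominance constraints. SIAM J. Optim. 20 (2009)
4. Armbruster, B., Luedtke, J.: Models and formulations for multivariate dominance-constrained stochastic programs. IIE Trans. 47 (2015)
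5. Noyan, N., Rudolf, G.: Optimization with stochastic preferences based on a general class of scalarization functions. Oper. Res. 66 (2018)
6. Guéant, O.: Convex order beyond dimension one: projection tests, counterexamples and Gaussian mixtures. arXiv:2610.07404 (2026)
7. Light, B.: Tractable relaxations of multivariate stochastic dominance via optimal transport and CVaR. arXiv:2607.29560 (2026)
8. Dentcheva, D., Ruszczyński, A.: Robust stochastic dominance and its application to risk-averse optimization. Math. Program. 123 (2010)
9. Guo, S., Xu, H., Zhang, L.: Probability approximation schemes for stochastic programs with distributionally robust second-order dominance constraints. Optim. Methods Softw. 32 (2017)
10. Mei, Y., Liu, J., Chen, Z.: Distributionally robust second-order stochastic dominance constrained optimization with Wasserstein ball. SIAM J. Optim. 32 (2022)
11. Peng, C., Delage, E.: Data-driven optimization with distributionally robust second order stochastic dominance constraints. Oper. Res. 72 (2024)
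12. Chen, Z., Mei, Y., Liu, J.: Multivariate robust stochastic dominance and resulting risk-averse optimization. Manuscript
13. Ben-Tal, A., El Ghaoui, L., Nemirovski, A.: Robust Optimization. Princeton University Press (2009)
14. Sturm, J.F., Zhang, S.: On cones of nonnegative quadratic functions. Math. Oper. Res. 28 (2003)
15. Magajna, B.: On the distance to finite-dimensional subspaces in operator algebras. J. London Math. Soc. 47 (1993)
16. Müller, V., Ptak, M.: Hyperreflexivity of finite-dimensional subspaces. J. Funct. Anal. 218 (2005)
17. Strassen, V.: The existence of probability measures with given marginals. Ann. Math. Statist. 36 (1965)
18. Alon, N., Feige, U., Wigderson, A., Zuckerman, D.: Derandomized graph products. Comput. Complexity 5 (1995)
19. Erdős, P., Rado, R.: Intersection theorems for systems of sets. J. London Math. Soc. 35 (1960)
20. Delage, E., Ye, Y.: Distributionally robust optimization under moment uncertainty with application to data-driven problems. Oper. Res. 58 (2010)
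21. Dette, H., Studden, W.J.: Matrix measures, moment spaces and Favard's theorem for the interval [0,1] and [0,∞). Linear Algebra Appl. 345 (2002)
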